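# The Cost of Optimizing Function Networks with Partial Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial evaluations allow an optimizer to run individual nodes of a function network and reuse their outputs. They save cost in experiments, but it has not been known how much they can save, or whether the knowledge gradient policy designed for them (p-KGFN) converges. We answer both questions for noise-free evaluations. For every directed acyclic network of Hölder or Matérn functions that are at least Lipschitz, we determine up to constants how many evaluations of *each node* are needed in the worst case. The answer combines a minimum cut upstream of the node with a widest path downstream of it, and it covers any limit on the reuse of outputs. One policy attains all these counts simultaneously, so it is optimal up to a constant for every assignment of costs. We then show that p-KGFN is inconsistent, already on a two-node network drawn from its own Matérn-5/2 prior.

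## 1. Introduction

Bayesian optimization (BO) is a standard approach to optimizing expensive functions (Frazier, 2018). When the objective is computed by a network of functions, observing intermediate outputs can make it much more efficient (Astudillo and Frazier, 2021). Buathong et al. (2024) went further and allowed the optimizer to pay for one node at a time. In their main setting, a node accepts only outputs that its parents have actually produced, and these outputs can be reused and recombined. Their theory shows that a Monte Carlo approximation of their acquisition function, p-KGFN, converges. It does not address the cost of finding a good design.

An example shows what is new about this setting. A material with property $y_1=f_1(x_1)$ is synthesized, processed into a part with property $y_2=f_2(y_1,x_2)$, and tested to obtain a score $f_3(y_2)$. Suppose that $f_1$ is very smooth and $f_2$ is rough. A few runs then determine $f_1$ accurately. Exploring $f_2$, however, requires physical samples at many values of $y_1$, so we must keep running $f_1$ after its outcomes have become predictable. An evaluation thus provides both *information* about its own node and *supply* for later nodes.

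In this work, we quantify both needs. Our contributions are the following.

1. We give a formula, with matching upper and lower bounds, for the number of evaluations needed at each node of any network (Theorem 1). It allows shared inputs, vector outputs, unequal smoothness and limited reuse.
2. We construct a policy that attains the formula at all nodes at once, without knowing the costs.
3. We deduce when partial evaluations, reuse and recombination help, and what the restriction to previously produced outputs costs.
4. We prove that p-KGFN, which values information but not supply, fails to converge with positive probability under its own prior (Theorem 2).

## 2. Related Work

**Guarantees for function networks.** Astudillo and Frazier (2021) proved consistency of expected improvement for networks. Kusakawa et al. (2022), Sussex et al. (2023) and Kudva and Paulson (2025) proved regret bounds. The closest work is that of Li and Scarlett (2024), who gave upper and lower bounds for noise-free layered networks of Matérn functions. All of these bounds count evaluations of the whole network.

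**Partial evaluations and reuse.** Kusakawa et al. (2022) and Torresi and Friederich (2025) allow a cascade to be suspended and resumed. Buathong and Frazier (2025) accelerate p-KGFN when nodes accept arbitrary inputs. Li et al. (2019) study caching in pipeline tuning, and Lin et al. (2021) study switching costs. Vu et al. (2026) give optimal index rules for staged search over independent candidates. To our knowledge, no earlier work determines the minimax cost of optimization with reusable partial evaluations.

**Limits of one-step policies.** The ordinary knowledge gradient is consistent for Gaussian processes (GPs) with continuous paths (Bect et al., 2019). Theorem 2 shows that p-KGFN does not inherit this property. It differs from the examples of Yarotsky (2013), which use specially constructed objectives, and from the finite-budget suboptimality of cost-normalized rules shown by Astudillo et al. (2021).

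**Techniques.** We use local polynomial reproduction (Wendland, 2005) and barycentric spanners (Awerbuch and Kleinberg, 2008). Our lower bound hides a bump, as in Bull (2011) and Li and Scarlett (2024). The main new step is to carry polynomial reproduction through unknown nodes using only inputs that can actually be produced.

## 3. Problem Statement and Function Classes

### 3.1 Problem Statement

Let $1,\dots,K$ be the nodes of a directed acyclic graph in topological order. Node $k$ has parents $\mathcal J(k)$ and reads the coordinates $\mathcal I(k)$ of a design $x\in\mathbb X=[0,1]^d$. Its input and output are
$$
z_k(x)=\big(y_{\mathcal J(k)}(x),x_{\mathcal I(k)}\big)\in\mathbb R^{p_k},\qquad y_k(x)=f_k(z_k(x))\in[-B,B]^{r_k},
$$
where $B\ge1$. Every node has at least one input and a directed path to $K$, and $r_K=1$. Nodes may share parents and design variables. We write $|\cdot|$ for the maximum norm.

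An evaluation of node $k$ costs $c_k>0$ and reveals $f_k(z)$ exactly. The design coordinates of $z$ are chosen freely in $[0,1]$. The other coordinates are governed by a set $\mathcal R\subseteq\{1,\dots,K-1\}$ of *restricted* nodes.

- For a parent $j\in\mathcal R$, the policy must use the output of an earlier evaluation of $j$. Each child can use each such evaluation at most $b_j\in\{1,2,\dots,\infty\}$ times. We call $b_j$ the *batch size*.
- For a parent $j\notin\mathcal R$, any value in $[-B,B]^{r_j}$ is allowed, and we set $b_j=\infty$.

Outputs of different parents may be combined freely. The main setting of Buathong et al. (2024) restricts every $j<K$ and has $b_j=\infty$. The setting of Buathong and Frazier (2025) is $\mathcal R=\emptyset$.

A policy evaluates adaptively, may randomize, stops almost surely, and recommends a design $\hat x$. It *succeeds* if $\max_x y_K(x)-y_K(\hat x)\le\varepsilon$. Let $n_j$ be the number of times it evaluates node $j$.

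### 3.2 Function Classes

We assume $f_k\in\mathcal F_k$, where $\mathcal F_k$ is a known class of one of two kinds:

- each coordinate has norm at most $B$ in the Hölder space $C^{s_k}(\mathbb R^{p_k})$, where $s_k\ge1$ and $s_k=1$ means bounded and Lipschitz;
- each coordinate has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a unit-variance Matérn kernel on $\mathbb R^{p_k}$ with smoothness $s_k>1$.

Constants may depend on the graph, the dimensions and these classes. They never depend on $\varepsilon$, the costs, the batch sizes or the particular functions.

## 4. The Cost of Partial Evaluations

Add the design variables to the graph as vertices, with edges to the nodes that read them. Give each design variable weight $1$ and each node $v$ weight $r_v$. Let $m_k$ be the least weight of a set of vertices, excluding $k$, that meets every directed path from a design variable to $k$.

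A *supply path* from $j$ is a directed path $j=v_0\to\dots\to v_L$ with $L\ge0$ and $v_0,\dots,v_{L-1}\in\mathcal R$. Define
$$
a_j=\max_{\text{supply paths from }j}\ \frac{\min\{m_j,\ r_{v_0},\dots,r_{v_{L-1}}\}}{s_{v_L}}. \tag{1}
$$
The path with $L=0$ contributes $m_j/s_j$, the exponent for learning $f_j$. A longer path contributes the exponent for supplying its last node. To account for batch sizes, define for $j=K,\dots,1$
$$
N_j(\varepsilon)=\max\Big\{\varepsilon^{-a_j},\ \max_{k:\,j\in\mathcal J(k)}N_k(\varepsilon)/b_j\Big\}. \tag{2}
$$

**Theorem 1.** *There are constants $C,\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$.*

*(a) A deterministic policy that does not use the costs succeeds on every network in the class, with $n_j\le CN_j(\varepsilon)$ for every $j$.*

*(b) Every policy that succeeds with probability at least $2/3$ on every network in the class has $\sup_f\mathbb E_f[n_j]\ge N_j(\varepsilon)/C$ for every $j$.*

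*Consequently, uniformly over costs and batch sizes, the minimax expected cost is*
$$
\Theta\Big(\sum_{j=1}^K c_jN_j(\varepsilon)\Big).
$$

The proof is in Appendix B. Part (b) puts no limit on evaluations of the other nodes. Thus, beyond constant factors, there is no worst-case trade-off between nodes.

### 4.1 Advantages of Partial Evaluations

Write $\theta_k=m_k/s_k$ and $\theta=\max_k\theta_k$.

**Corollary 1.** *The optimal order of $n_j$ is $\varepsilon^{-e_j}$, with $e_j$ as follows. The last column gives $(e_1,e_2,e_3)$ for the example of Section 1, with scalar variables and $(s_1,s_2,s_3)=(4,1,4)$.*

| Access to the network | $e_j$ | Example |
|---|---|---|
| Unrestricted inputs | $\theta_j$ | $(1/4,\ 2,\ 1/4)$ |
| Restricted, unlimited reuse | $a_j$ | $(1,\ 2,\ 1/4)$ |
| Restricted, all $b_j=1$ | largest $\theta_k$ over $j$ and its descendants | $(2,\ 2,\ 1/4)$ |
| Full evaluations (baseline) | $\theta$ | $(2,\ 2,\ 2)$ |

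**When partial evaluations help.** With unlimited reuse, the ratio of the full-evaluation cost to the partial-evaluation cost is, for small $\varepsilon$, of order
$$
\sum_jc_j\Big/\sum_{j:\,a_j=\theta}c_j .
$$
It is large exactly when the nodes with the largest exponent carry a small share of the cost.

The experiments of Buathong et al. (2024), which use a common kernel smoothness, show a similar pattern. They report their clearest gains on Ackley and FreeSolv. There $(m_1,m_2)$ is $(6,1)$ and $(3,1)$, and the second node is expensive. They report no clear gain on GPs-1 and GPs-2, where the expensive node has the largest exponent. The comparison is only qualitative, since Theorem 1 does not resolve constant factors.

**The price of the restriction.** If no descendant of $j$ is less smooth than $j$, then $a_j=\theta_j$. With a common smoothness and unlimited reuse, the restriction therefore costs only a constant factor on every graph.

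**Sufficient batch sizes.** By (2), finite batches match unlimited reuse at all nodes if and only if $b_j=\Omega(\varepsilon^{a_j-a_k})$ for every edge $j\to k$.

**The value of recombination.** Downstream of $j$, formula (1) uses a single path. The widths of parallel paths do not add, because their outputs can be recombined. For example, let node 1 have $d$ inputs and $d$ outputs. Let it feed $d$ scalar nodes, all of which feed node $K$. Take $s_K=1$ and smoothness $d$ elsewhere. Then $O(\varepsilon^{-1})$ evaluations of node 1 suffice.

Now require all inputs of each evaluation of $K$ to descend from one evaluation of node 1. This is the effect of grouping the nodes that share an input, as Buathong et al. (2024) suggest. Node 1 then needs $\Omega(\varepsilon^{-d})$ evaluations, because node $K$ needs that many distinct inputs (Lemma 5).

## 5. The Recipe Policy

### 5.1 Recipes and Catalogs

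The policy plans its evaluations with surrogates and produces an intermediate output only when it is needed.

A *recipe* for node $k$ consists of a value of $x_{\mathcal I(k)}$ and one recipe for each parent, called its *ingredients*. Each recipe will receive a *label*, which predicts its output. The *nominal input* of a recipe consists of the labels of its ingredients and its design coordinates.

To *execute* a recipe, we evaluate its node. For a restricted parent we use an output obtained by executing the ingredient. For an unrestricted parent we use the ingredient's label. Since the functions are deterministic, every recipe has a well-defined *actual input* and *actual output*, whether or not it is executed.

Let $h_k$ be the largest power of two that is at most $\varepsilon^{1/s_k}$, and let $\mathcal S=\{h_1,\dots,h_K\}$. For each scale $h\in\mathcal S$, node $k$ keeps a *catalog* $A_k(h)$ of recipes. Its labels are rich enough for local polynomial interpolation on the range of $y_k$ at scale $h$.

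### 5.2 Thinning

To keep catalogs small, we *thin* a finite set $S\subset\mathbb R^p$ at scale $h$ and degree $q$ as follows. Partition space into half-open cubes of side $h$. Map each point to its vector of monomials of degree at most $q$. In each cube, keep points whose vectors form a maximum-volume basis of the span of the vectors in that cube. The number kept per cube is bounded in terms of $p$ and $q$.

### 5.3 Combining the Steps

The nodes are processed in order. For node $k$, the policy combines catalog entries of its parents and discards combinations that are far from every predicted input $\hat z_k(x)$. It executes the remaining combinations at scale $h_k$ and fits a surrogate $\hat f_k$. It then builds the catalogs of node $k$ at all scales from this surrogate, without further evaluations. Appendix A gives the details.

## 6. Inconsistency of p-KGFN

Consider $y_2(x)=f_2(f_1(x))$ on $[0,1]$, with node 1 restricted and unlimited reuse. Let $f_1,f_2$ be independent centered GPs on $\mathbb R$ with Matérn-5/2 covariances
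$$
\kappa_i(t)=v_i\big(1+\lambda_i|t|+\lambda_i^2t^2/3\big)e^{-\lambda_i|t|},
$$
where $v_i,\lambda_i>0$ are fixed and known. The initial data $\mathcal D_0$ are full evaluations at finitely many, and at least two, distinct points of $(0,1)$.

Given data $\mathcal D_n$, let $\nu_n(x)=\mathbb E[y_2(x)\mid\mathcal D_n]$, and let $x_n^*$ attain $\nu_n^*=\max_x\nu_n(x)$. The p-KGFN value of evaluating node $k$ at $z$ is
$$
\alpha_{n,k}(z)=\big(\mathbb E[\nu_{n+1}^*\mid\mathcal D_n]-\nu_n^*\big)/c_k .
$$
A *$\tau$-approximate p-KGFN policy* chooses, as a measurable function of the data, a feasible evaluation whose value is at least $1-\tau$ times the supremum. This includes exact maximization under any measurable tie-breaking rule.

**Theorem 2.** *For all hyperparameters, costs and initial designs as above, there is $\tau>0$ such that every $\tau$-approximate p-KGFN policy satisfies, for every $\Delta>0$,*
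$$
\mathbb P\Big(\max_xy_2(x)-y_2(x_n^*)\ge\Delta\ \text{ for all }n\Big)>0 .
$$
*In particular, its expected simple regret does not tend to zero.*

An evaluation of node 1 leaves the posterior mean of $f_2$ unchanged. Its value therefore comes only from steering $y_1$ toward values that already look good. Appendix C shows that, with positive probability, local refinement does this better than exploration at every step. The outputs needed to explore $f_2$ are then never produced, however cheap node 1 is.

## 7. Conclusion

We determined the minimax cost of optimizing a function network with partial evaluations. Each node must be run often enough both to learn it and to supply its descendants, and one policy meets all these requirements simultaneously. We also showed that p-KGFN can fail to converge because it gives supply no value.

Our results have limitations. Theorem 1 is a worst-case statement for exact observations and known function classes. Its constants grow quickly with the network, and we make no claim about the practical performance of the recipe policy. Theorem 2 assumes fixed hyperparameters, and its proof gives a small failure probability. A practical acquisition function that values supply, and an extension to noisy evaluations, remain open.

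## References

Astudillo, R. and Frazier, P. I. Bayesian optimization of function networks. *NeurIPS*, 2021.

Astudillo, R., Jiang, D., Balandat, M., Bakshy, E., and Frazier, P. I. Multi-step budgeted Bayesian optimization with unknown evaluation costs. *NeurIPS*, 2021.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

Bect, J., Bachoc, F., and Ginsbourger, D. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25, 2019.

Bogachev, V. I. *Gaussian Measures*. AMS, 1998.

Buathong, P. and Frazier, P. I. Fast Bayesian optimization of function networks with partial evaluations. arXiv:2506.11456, 2025.

Buathong, P., Wan, J., Astudillo, R., Daulton, S., Balandat, M., and Frazier, P. I. Bayesian optimization of function networks with partial evaluations. *ICML*, 2024.

Bull, A. D. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

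Frazier, P. I. A tutorial on Bayesian optimization. arXiv:1807.02811, 2018.

Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B. K. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

Kudva, A. and Paulson, J. A. BONSAI: Structure-exploiting robust Bayesian optimization for networked black-box systems under uncertainty. arXiv:2510.03893, 2025.

Kusakawa, S., et al. Bayesian optimization for cascade-type multistage processes. *Neural Computation*, 34, 2022.

Li, L., Sparks, E., Jamieson, K., and Talwalkar, A. Exploiting reuse in pipeline-aware hyperparameter tuning. arXiv:1903.05176, 2019.

Li, Z. and Scarlett, J. Regret bounds for noise-free cascaded kernelized bandits. *TMLR*, 2024.

Lin, C.-H., Miano, J. D., and Dyer, E. L. Bayesian optimization for modular black-box systems with switching costs. *UAI*, 2021.

Sussex, S., Makarova, A., and Krause, A. Model-based causal Bayesian optimization. *ICLR*, 2023.

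Torresi, L. and Friederich, P. Multi-stage Bayesian optimisation for dynamic decision-making in self-driving labs. arXiv:2512.15483, 2025.

Vu, L., Choi, J. B., Ravindran, B., and Fu, Z. The staged Pandora's box. arXiv:2611.02722, 2026.

Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2005.

Yarotsky, D. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.*, 56, 2013.

## A. Pseudo-Code for the Recipe Policy

Let $\bar s=\max_k\lfloor s_k\rfloor$ and $q_k=\bar s^{\,K-k}$ for $0\le k\le K$. Let $\mathbb L(h)=\{0,h/q_0,2h/q_0,\dots,1\}$. The constants $\rho_k$ are chosen in Lemma 3.

**Algorithm 1.** For $k=1,\dots,K$, carry out *phase $k$*:

1. Let $\hat z_k(x)$ be the input of node $k$ computed from $\hat f_1,\dots,\hat f_{k-1}$.
2. For each $h\in\mathcal S$ with $h\le h_k$, let $D_k(h)$ be the set of recipes in $\prod_{j\in\mathcal J(k)}A_j(h)\times\mathbb L(h)^{\mathcal I(k)}$ whose nominal input is within $\rho_kh$ of $\hat z_k(\mathbb X)$.
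3. Execute every recipe in $D_k(h_k)$ once.
4. Fix any $\hat f_k\in\mathcal F_k$ that interpolates these evaluations. Label every recipe from step 2 with the value of $\hat f_k$ at its nominal input.
5. For each $h\in\mathcal S$, thin the labels of $D_k(\min\{h,h_k\})$ at scale $h$ and degree $q_k$. Let $A_k(h)$ contain one of these recipes for each label kept.

Return a maximizer of $\hat y_K$, where $\hat y_k=\hat f_k\circ\hat z_k$.

When a node needs an ingredient from a restricted parent $j$, it uses a stored output of that ingredient that it has used fewer than $b_j$ times. Only if there is none is the ingredient executed, recursively. For a Matérn class, the GP posterior mean is a valid choice in step 4, since it is the interpolant of least norm.

## B. Proof of Theorem 1

Throughout, $\varepsilon\le1$, so every $h\in\mathcal S$ lies in $[\varepsilon/2,1]$. We use two properties of the function classes.

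**(F1)** Every $f\in\mathcal F_k$ is bounded by $B$ and is $C$-Lipschitz. On any cube of radius $h$, it is within $Ch^{s_k}$ of a polynomial map of degree at most $\lfloor s_k\rfloor$.

**(F2)** For each $\phi\in C_c^\infty(\mathbb R^{p_k})$ and all sufficiently small $\eta\ge0$, the function $\eta h^{s_k}\phi((\cdot-z)/h)$ is an allowed coordinate for every $z$ and every $h\in(0,1]$.

For Hölder classes, these follow from Taylor's theorem and rescaling. The Matérn RKHS has a norm equivalent to the $L^2$-Sobolev norm of order $s_k+p_k/2$ (Kanagawa et al., 2018). This gives the Lipschitz bound, and it gives (F2) by rescaling. For the polynomial bound, split the Fourier integral of $f$ at frequency $1/h$. By Cauchy–Schwarz, the high-frequency part is $O(h^{s_k})$, and the derivatives of order $\lfloor s_k\rfloor+1$ of the low-frequency part are $O(h^{s_k-\lfloor s_k\rfloor-1})$. Apply Taylor's theorem to the low-frequency part.

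### B.1 Polynomial Reproduction

Let $h\in[\varepsilon/2,1]$. A finite set $S$ *$(h,q)$-supports* a point $y$, with constant $C$, if there are finitely many points $u_i$ and real weights $w_i$ such that
$$
\sum_i|w_i|\le C,\qquad |u_i-y|\le Ch,\qquad \operatorname{dist}(u_i,S)\le C\varepsilon,
$$
and
$$
\sum_iw_iP(u_i)=P(y)\quad\text{for every polynomial }P\text{ of degree at most }q .
$$
Every set supports its own points. Lagrange interpolation on a dyadic interval of length $h\in\mathcal S$ shows that $\mathbb L(h)$ $(h,q_0)$-supports every point of $[0,1]$.

**Lemma 1.** *In each statement, the constant in the conclusion depends only on the model, on $q$, and on the constants in the hypothesis.*

*(a) Support is preserved by increasing $h$, decreasing $q$, or moving $y$ and the points of $S$ by $O(\varepsilon)$. If the constant is $C$, all points of $S$ farther than $3Ch$ from $y$ may be deleted.*

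*(b) If $S$ and $S'$ $(h,q)$-support $y$ and $y'$, then $S\times S'$ $(h,q)$-supports $(y,y')$.*

*(c) If $h\le h_k$, $f\in\mathcal F_k$, and $S$ $(h,\bar sq)$-supports $y$, then $f(S)$ $(h,q)$-supports $f(y)$.*

*(d) If $h\le h_k$, $S$ $(h,\bar s)$-supports $y$, and $f,g\in\mathcal F_k$ agree on $S$, then $|f(y)-g(y)|=O(\varepsilon)$.*

*(e) If $S$ $(h,q)$-supports $y$, then so does its thinning at scale $h$ and degree $q$.*

*Proof.* (a) If $y$ is moved, translate every $u_i$ by the same vector. The point of $S$ nearest to $u_i$ is within $Ch+C\varepsilon\le3Ch$ of $y$, which gives the last claim. The other claims are immediate.

(b) Use the points $(u_i,u'_l)$ with weights $w_iw'_l$, and check the identity on monomials.

(c) By (F1) and $h^{s_k}\le\varepsilon$, there is a polynomial map $Q$ of degree at most $\bar s$ with $|f-Q|=O(\varepsilon)$ on the cube of radius $Ch$ around $y$. Put $u_i'=Q(u_i)-Q(y)+f(y)$. Then $|u_i'-f(u_i)|=O(\varepsilon)$. As $f$ is Lipschitz, $u_i'$ is within $O(\varepsilon)$ of $f(S)$ and within $O(h)$ of $f(y)$. If $P$ has degree at most $q$, then $P(Q(\cdot)-Q(y)+f(y))$ has degree at most $\bar sq$. Hence $\sum_iw_iP(u_i')=P(f(y))$.

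(d) On the same cube, approximate $f-g$ to within $O(\varepsilon)$ by a polynomial map $Q$ of degree at most $\bar s$. Since $f-g$ is Lipschitz and vanishes on $S$, we have $Q(u_i)=O(\varepsilon)$. Therefore $Q(y)=\sum_iw_iQ(u_i)=O(\varepsilon)$.

(e) Write $u_i=v_i+e_i$ with $v_i\in S$ and $|e_i|\le C\varepsilon$. Let $t$ range over the points kept in the cube of $v_i$. By Cramer's rule and maximality of the volume, there are coefficients $|\lambda_{it}|\le1$ with $P(v_i)=\sum_t\lambda_{it}P(t)$ for all $P$ of degree at most $q$. Applying this to $P(\cdot+e_i)$ gives $P(u_i)=\sum_t\lambda_{it}P(t+e_i)$. The points $t+e_i$ and weights $w_i\lambda_{it}$ meet the definition. ∎

### B.2 Analysis of the Policy

**Lemma 2.** *For every network in the class and $h\in(0,1]$, the set $z_k(\mathbb X)$ is covered by $O(h^{-m_k})$ sets of diameter $O(h)$.*

*Proof.* Take a minimum cut for $k$, and let $\omega(x)\in[-B,B]^{m_k}$ list the values at its vertices. Let $W$ be the set of vertices, including $k$, that have a path to $k$ containing no cut vertex. Then $W$ contains no design variable, and every input of a node in $W$ comes from $W$ or from the cut. Induction over $W$ in topological order gives $|z_k(x)-z_k(x')|\le C|\omega(x)-\omega(x')|$. Now partition $[-B,B]^{m_k}$ into cubes of side at most $h$. ∎

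**Lemma 3.** *The constants $\rho_1,\dots,\rho_K$ can be chosen so that, for all $k$, $x\in\mathbb X$ and $h\in\mathcal S$:*

*(i) $|\hat y_k(x)-y_k(x)|=O(\varepsilon)$;*

*(ii) the label of each recipe in $A_k(h)$ is within $O(\varepsilon)$ of its actual output;*

*(iii) the labels of $A_k(h)$ $(h,q_k)$-support $\hat y_k(x)$, and also every label of $A_k(h')$ for $h'\in\mathcal S$ with $h'\le h$.*

The last clause is needed because a recombined input need not equal $z_k(x)$ for any design. The surrogate must be accurate at such inputs too.

*Proof.* Suppose the claims hold for all nodes before $k$. For $h\in\mathcal S$ with $h\le h_k$, call $z$ an *$h$-target* if it lies in $\hat z_k(\mathbb X)$ or is the nominal input of a recipe in some $D_k(h')$ with $h'\le h$. We first show that
$$
\text{the nominal inputs of }D_k(h)\ \ (h,q_{k-1})\text{-support every }h\text{-target}. \tag{3}
$$
This is trivial for targets from $D_k(h)$ itself. Any other target $z$ is within $\rho_kh/2$ of $\hat z_k(\mathbb X)$, since distinct scales differ by a factor of at least two.

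By (iii) for the parents and Lemma 1(b), the nominal inputs of the whole product in step 2 $(h,q_{k-1})$-support $z$. The constant $C_*$ in this statement may depend on $\rho_1,\dots,\rho_{k-1}$, but not on $\rho_k$. By Lemma 1(a), only points within $3C_*h$ of $z$ are needed. With $\rho_k=6C_*$, all of these come from $D_k(h)$. This proves (3).

By (ii) for the parents, actual and nominal inputs at node $k$ differ by $O(\varepsilon)$. Hence the actual inputs evaluated in step 3 $(h_k,q_{k-1})$-support every $h_k$-target. Since $q_{k-1}\ge\bar s$, Lemma 1(d) gives
$$
|\hat f_k(z)-f_k(z)|=O(\varepsilon)\quad\text{for every }h_k\text{-target }z .
$$
These targets include every $\hat z_k(x)$ and the nominal input of every labeled recipe. Claims (i) and (ii) now follow from the same claims for the parents and the Lipschitz property of $f_k$.

For (iii), put $\tilde h=\min\{h,h_k\}$. Each point to be supported is the image under $\hat f_k$ of an $\tilde h$-target, because $\min\{h',h_k\}\le\tilde h$. By (3), Lemma 1(c) and $q_{k-1}=\bar sq_k$, the labels of $D_k(\tilde h)$ $(\tilde h,q_k)$-support that point. Increase the scale to $h$ and apply Lemma 1(e). ∎

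**Lemma 4.** *Algorithm 1 has $n_j=O(N_j(\varepsilon))$ for every $j$.*

*Proof.* We first show that
$$
\#D_k(h)=O(h^{-m_k}),\qquad \#A_k(h)=O\big(h^{-\min\{m_k,r_k\}}\big). \tag{4}
$$
A catalog at scale $h$ has $O(1)$ recipes with labels in any cube of side $h$, and $\mathbb L(h)$ has $O(1)$ points in any interval of length $h$. So the product in step 2 has $O(1)$ recipes with nominal inputs in any such cube. Lemma 2, applied to the surrogates, gives the first bound. The labels of $A_k(h)$ lie in $[-B,B]^{r_k}$ and within $O(h)$ of $\hat f_k(\hat z_k(\mathbb X))$. They therefore meet $O(h^{-\min\{m_k,r_k\}})$ cubes, which gives the second bound.

Next fix a phase $k$. Call a recipe *new* if it is executed for the first time in this phase, and let $M_j$ be the number of new recipes of node $j$. By (4), $M_k=O(\varepsilon^{-m_k/s_k})$.

A new recipe of a node $j<k$ requires $j\in\mathcal R$, and it must be an ingredient of a new recipe of a child. Indeed, the restricted ingredients of a recipe executed in an earlier phase were also executed by then.

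We claim that the new recipes of each $j<k$ lie in both $A_j(h_k)$ and $D_j(h_k)$. The new recipes of $k$ form $D_k(h_k)$. By downward induction, the new recipes of each child $l$ of $j$ lie in $D_l(h_k)$, so their ingredients from $j$ lie in $A_j(h_k)$. If $h_k\ge h_j$, then $A_j(h_k)\subseteq D_j(h_j)$ was already executed in phase $j$, and $j$ has no new recipes. Otherwise $A_j(h_k)\subseteq D_j(h_k)$. This proves the claim.

Each recipe has one ingredient per parent, so
$$
M_j\le\min\Big\{\#A_j(h_k),\ \sum_{l:\,j\in\mathcal J(l)}M_l\Big\}.
$$
If $M_j>0$, start at $j$ and move repeatedly to a child with the largest $M_l$. This gives a supply path $j=v_0\to\dots\to v_L=k$ with $M_{v_i}\le KM_{v_{i+1}}$. By (4) and (1),
$$
M_j\le K^K\min_{i<L}\#A_{v_i}(h_k)=O\Big(h_k^{-\min\{m_j,r_{v_0},\dots,r_{v_{L-1}}\}}\Big)=O(\varepsilon^{-a_j}).
$$
Summing over phases, node $j$ executes $O(\varepsilon^{-a_j})$ distinct recipes.

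Finally, a recipe of $j$ that is used $u$ times in total is executed at most $1+u/b_j$ times. Therefore
$$
n_j\le O(\varepsilon^{-a_j})+\sum_{l:\,j\in\mathcal J(l)}n_l/b_j .
$$
Downward induction and (2) complete the proof. ∎

### B.3 The Lower Bound

**Lemma 5.** *Take a supply path $j=v_0\to\dots\to v_L=k$, and let $t=\min\{m_j,r_{v_0},\dots,r_{v_{L-1}}\}$. There is a network $f^0$ in the class on which, for small $\varepsilon$, every policy as in Theorem 1(b) evaluates node $j$ at $\Omega(\varepsilon^{-t/s_k})$ distinct inputs in expectation.*

*Proof.* A *relay* is an output coordinate that equals $\eta$ times one input coordinate throughout the box $[-B,B]^{p}$. Using a smooth cutoff outside the box, (F2) shows that relays are allowed for a small constant $\eta\in(0,1]$. All feasible inputs lie in this box.

By the integral max-flow min-cut theorem with vertex capacities, there are $t$ paths from distinct design variables to $j$ such that each node $v\ne j$ lies on at most $r_v$ of them. Build $f^0$ as follows.

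- Relay these $t$ variables along their paths, giving each path its own output coordinate at each node before $j$.
- If $L\ge1$, relay all $t$ signals onward through the first $t$ outputs of $v_0,\dots,v_{L-1}$.
- If $k<K$, relay the first output of $k$ along a path to $K$.
- Set all other outputs to zero, including those of $k$.

The first three steps assign outputs of nodes with indices below $j$, in $[j,k)$, and above $k$, respectively. They therefore do not conflict.

For an input $z$ of node $k$, let $\pi(z)\in\mathbb R^t$ be the coordinates that carry the signals. The coordinates of $\pi(z_k(x))$ are distinct design variables multiplied by factors in $[\eta^K,1]$. Put $h=(2\varepsilon/\eta^K)^{1/s_k}$, which is at most $1$ for small $\varepsilon$. There are designs $x^1,\dots,x^M$, with $M\ge(\eta^K/(2h))^t$, such that the open cubes $U_u$ of radius $h$ around $\pi(z_k(x^u))$ are disjoint.

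Fix a smooth $\phi$ supported in $(-1,1)^{p_k}$ with $\phi(0)=1$. Obtain $f^u$ from $f^0$ by replacing the first output of node $k$ with
$$
\eta h^{s_k}\phi\big((z-z_k(x^u))/h\big).
$$
By (F2), $f^u$ is in the class if $\eta$ was chosen small enough. Its objective is at least $2\varepsilon$ at $x^u$, and it is zero unless $\pi(z_k(x))\in U_u$.

Run the policy on $f^0$. Call $u$ *visited* if $\pi(z)\in U_u$ for an evaluated input $z$ of node $k$, or for $z=z_k(\hat x)$. If $u$ is not visited, the run on $f^u$ with the same random seed is identical and fails. Hence each $u$ is visited with probability at least $2/3$.

Let $n'_j$ be the number of distinct inputs evaluated at node $j$. Node $k$ is evaluated at no more than $n_j'$ distinct values of $\pi(z)$. This is clear if $L=0$. If $L\ge1$, the nodes $v_0,\dots,v_{L-1}$ are restricted, so $\pi(z)$ equals $\eta^{L-1}$ times the first $t$ coordinates of an output already produced by $j$. Thus at most $n_j'+1$ indices are visited, and $\mathbb E[n_j']\ge2M/3-1$. ∎

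### B.4 Completing the Proofs

*Proof of Theorem 1.* By Lemma 3(i), Algorithm 1 has regret at most $C_0\varepsilon$ for a constant $C_0\ge1$. Run it with $\varepsilon/C_0$ in place of $\varepsilon$. Lemma 4 gives (a), since $N_j(\varepsilon/C_0)=O(N_j(\varepsilon))$.

Lemma 5 gives $\sup_f\mathbb E_f[n_j]=\Omega(\varepsilon^{-a_j})$. If $b_j<\infty$, every run also has $n_j\ge n_k/b_j$ for each child $k$. Downward induction gives (b). The worst-case expected cost is then at least $\max_jc_jN_j/C\ge\sum_jc_jN_j/(CK)$, and (a) gives the matching upper bound. ∎

*Proof of Corollary 1.* The first two rows are immediate. For the third, (2) shows that $e_j$ is the largest $a_k$ over $j$ and its descendants. In Lemma 5, $t$ units of flow reach the end $k$ of the supply path, so $t\le m_k$. Each term of (1) is thus at most $\theta_{v_L}$. Since also $a_k\ge\theta_k$, the row follows.

For the last row, the lower bound follows from Theorem 1(b), since a full evaluation runs every node once. For the upper bound, process the nodes in order. At node $k$, take a finite $\varepsilon$-net inside $\hat z_k(\mathbb X)$ and thin it at scale $h_k$ and degree $\bar s$. By Lemma 2, $O(\varepsilon^{-\theta_k})$ points remain. For each, fully evaluate a design that $\hat z_k$ maps to it, and let $\hat f_k\in\mathcal F_k$ interpolate the results. Lemma 1(a), (e) and (d) give $|\hat y_k-y_k|=O(\varepsilon)$ by induction. ∎

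## C. Proof of Theorem 2

Write $\mu_{n,i}$ for the posterior mean of $f_i$, and $\sigma_n$ for the posterior standard deviation of $f_1$. The two posteriors are independent, so $\nu_n(x)=\mathbb E[\mu_{n,2}(f_1(x))\mid\mathcal D_n]$. We use three standard facts about a Matérn-5/2 process on $\mathbb R$ (Bogachev, 1998; Kanagawa et al., 2018).

- Its paths are $C^2$, and their $C^2$ norm on a compact interval has finite expectation.
- Its RKHS is the Sobolev space $W^{3,2}(\mathbb R)$ with an equivalent norm. The posterior standard deviation at $u$ is the supremum of $\phi(u)$ over functions in the unit ball that vanish at all observed inputs. In particular, it is positive at every unobserved input.
- (Cameron–Martin.) Adding an RKHS function gives an equivalent law. Adding $\sum_i\beta_i\kappa(\cdot-t_i)$ gives a density proportional to $\exp\sum_i\beta_if(t_i)$.

### C.1 An Event of Positive Probability

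Let $x_1,x_2$ be two initial design points, and put $g=\beta\kappa_1(\cdot-x_1)+\kappa_1(\cdot-x_2)$. Then $g'(x_1)=\kappa_1'(x_1-x_2)\ne0$. For $x\ne x_1$,
$$
g(x)-g(x_1)=\big(\kappa_1(0)-\kappa_1(x-x_1)\big)\big(\psi(x)-\beta\big),
$$
where $\psi$ is $C^1$ away from $x_1$ and does not depend on $\beta$. By Sard's theorem, we may choose $\beta$ to be a regular value of $\psi$ other than $\psi(0)$ and $\psi(1)$. Then $\Gamma=\{x\in[0,1]:g(x)=g(x_1)\}$ is a finite subset of $(0,1)$ on which $g'\neq0$.

Let $U$ and $V$ be the closed $\delta$- and $2\delta$-neighborhoods of $\Gamma$. Choose $\delta,\gamma>0$ so that
$$
V\subset(0,1),\qquad |g'|\ge\gamma\ \text{ on }V,\qquad |g-g(x_1)|\ge\gamma\ \text{ on }[0,1]\setminus U. \tag{5}
$$
We will take a number $H$ large, and then a number $H'$ large depending on $H$. In this appendix, constants depend only on the kernels and the initial design.

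Let $\xi_1,\xi_2$ be independent draws from the two priors, and let $\mathbb Q$ be the law of
$$
f_1=Hg+\xi_1,\qquad f_2=H'\kappa_2(\cdot-y^\circ)+\xi_2,\qquad\text{where }y^\circ=f_1(x_1).
$$
The density $d\mathbb Q/d\mathbb P$ is proportional to $\exp\{H\beta f_1(x_1)+Hf_1(x_2)+H'f_2(y^\circ)\}$. It is positive and depends only on $\mathcal D_0$. Hence $\mathbb Q$ and $\mathbb P$ have the same null sets and the same posteriors.

Define
$$
R_1=8\,\mathbb E_{\mathbb Q}\|\xi_1\|_{C^1[0,1]},\qquad \Lambda=H\|g\|_\infty+R_1,
$$
$$
I=[-\Lambda-2,\Lambda+2],\qquad R_2=8\,\mathbb E_{\mathbb Q}\|\xi_2\|_{C^2(I)}.
$$
Let $\mathcal E$ be the event that these two norms, and their conditional expectations given $\mathcal D_n$ for every $n$, are at most $R_1$ and $R_2$ respectively. Markov's inequality and Doob's maximal inequality give $\mathbb Q(\mathcal E)\ge1/2$. Thus $\mathbb P(\mathcal E)>0$.

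On $\mathcal E$, we have $f_1([0,1])\subseteq[-\Lambda,\Lambda]$. Writing $\zeta_n=\mu_{n,2}-H'\kappa_2(\cdot-y^\circ)$, Jensen's inequality also gives, for all $n$,
$$
\|\mu_{n,1}-Hg\|_{C^1[0,1]}\le R_1,\qquad \|\zeta_n\|_{C^2(I)}\le R_2. \tag{6}
$$
The function $\zeta_n$ is a combination of translates of $\kappa_2$ centered in $[-\Lambda,\Lambda]$. For $t\ge0$, $\zeta_n(\Lambda+t)$ is therefore $e^{-\lambda_2t}$ times a quadratic, whose coefficients are linear in $\zeta_n(\Lambda),\zeta_n'(\Lambda),\zeta_n''(\Lambda)$. The same holds to the left of $-\Lambda$. Hence $\sup_{\mathbb R}|\zeta_n|\le CR_2$.

The kernel $\kappa_2$ decreases strictly in $|t|$ and has $\kappa_2''(0)<0$. For large $H'$, the perturbation $\zeta_n/H'$ is uniformly small on $\mathbb R$ and small in $C^2[y^\circ-1,y^\circ+1]$. So $\mu_{n,2}$ has a unique maximizer $y_n^*$, with $|y_n^*-y^\circ|\le1$, and
$$
\ell_n(y):=\frac{\mu_{n,2}(y_n^*)-\mu_{n,2}(y)}{H'}\asymp\min\{(y-y_n^*)^2,1\}\qquad(y\in\mathbb R). \tag{7}
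$$
The constants in $\asymp$ do not depend on $n$, $H$ or $H'$. Define
$$
L_n(u)=\mathbb E[\ell_n(f_1(u))\mid\mathcal D_n],\qquad G_n=\min_{u\in[0,1]}L_n(u),\qquad e_n(u)=(\mu_{n,1}(u)-y_n^*)^2+\sigma_n(u)^2 .
$$
Then $x_n^*$ minimizes $L_n$, and
$$
L_n(u)\asymp\min\{e_n(u),1\}. \tag{8}
$$
The upper bound in (8) is Jensen's inequality. The lower bound holds because $|f_1(u)-y_n^*|\ge|\mu_{n,1}(u)-y_n^*|+\sigma_n(u)$ with conditional probability at least $0.15$.

### C.2 The Policy Stays Local

**Lemma 6.** *Almost surely on $\mathcal E$, $G_n>0$ for all $n$.*

*Proof.* By (8), $G_n=0$ would make $y_n^*$ an observed output of node 1. It therefore suffices to show that, almost surely under $\mathbb P$, $\mu_{n,2}'(y)\ne0$ at every observed output $y$ of node 1. We use induction on $n$.

The initial outputs are almost surely distinct. Given them, $\mu_{0,2}$ is a combination of at least two translates of $\kappa_2$ with nondegenerate Gaussian coefficients. Since $\kappa_2'(t)\neq0$ for $t\ne0$, the claim holds for $n=0$.

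If node 2 is evaluated next, $\mu_{n+1,2}'(y)$ is conditionally Gaussian, possibly degenerate, with nonzero mean $\mu_{n,2}'(y)$. It is thus almost surely nonzero.

If node 1 is evaluated at a new input, the new output has a conditional density and $\mu_{n,2}$ is unchanged. The observed inputs of node 2 divide $\mathbb R$ into finitely many intervals. On each, $\mu_{n,2}'$ agrees with an entire function that is nonzero at an endpoint, by the induction hypothesis. So $\mu_{n,2}'$ has countably many zeros, and the new output almost surely avoids them. A repeated evaluation changes nothing. ∎

**Lemma 7.** *There is a constant $\tau\in(0,1/2)$ such that, for large $H$, on $\mathcal E$ and for all $n$, we have $x_n^*\in U$ and*
$$
\alpha_{n,1}(x_n^*)\ge(1-\tau)\frac{H'G_n}{c_1},\qquad \alpha_{n,1}(x)\le(1-2\tau)\frac{H'G_n}{c_1}\quad\text{for }x\in[0,1]\setminus V .
$$

*Proof.* Consider evaluating node 1 at $x$, and mark the updated quantities with $+$. Since $\mu_{n,2}$ does not change, (8) holds for $L^+$ and $e^+$, and
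$$
\alpha_{n,1}(x)=H'\big(G_n-\mathbb E[G^+\mid\mathcal D_n]\big)/c_1. \tag{9}
$$
Let $Z$ be the standardized observation, or an independent standard normal variable if $\sigma_n(x)=0$. The updated mean of $f_1$ is
$$
\mu^+(u)=\mu_{n,1}(u)+Z\operatorname{Cov}(f_1(u),Z\mid\mathcal D_n).
$$
Cauchy–Schwarz, applied to $f_1(u)$ and $f_1'(u)$, gives
$$
|\mu^+(u)-\mu_{n,1}(u)|\le\sigma_n(u)|Z|,\qquad \|\mu^+-\mu_{n,1}\|_{C^1[0,1]}\le C|Z|. \tag{10}
$$

*Step 1: consequences of the steep mean.* Let $\mu$ be either $\mu_{n,1}$, or $\mu^+$ with $|Z|\le\sqrt H$. Let $G$ be the corresponding minimum loss. Note that $|y_n^*-Hg(x_1)|\le R_1+1$. For large $H$, (5), (6) and (10) give
$$
|\mu-y_n^*|\ge\gamma H/2\ge1\ \text{ on }[0,1]\setminus U,\qquad |\mu'|\ge\gamma H/2\ \text{ on }V. \tag{11}
$$
Suppose that $u\in U$ has been observed and $|f_1(u)-y_n^*|\le\delta\gamma H/2$. By (11), there is $u'\in V$ with $\mu(u')=y_n^*$ and $|u'-u|\le2|f_1(u)-y_n^*|/(\gamma H)$. The posterior standard deviation at $u'$ is at most the prior standard deviation of $f_1(u')-f_1(u)$, which is at most $C|u'-u|$. By (8),
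$$
G\le C\,(f_1(u)-y_n^*)^2/H^2. \tag{12}
$$
Taking $u=x_1$ gives $G_n\le C/H^2$. For large $H$, (8) then gives $G_n\le1$ and $e_n(x_n^*)\le CG_n<1$. By (11), $x_n^*\in U$.

*Step 2: evaluating at $x=x_n^*$.* By Cauchy–Schwarz,
$$
(f_1(x)-y_n^*)^2\le e_n(x)(1+Z^2).
$$
If $|Z|\le\sqrt H$, this is at most $1+H\le(\delta\gamma H/2)^2$, so (12) applies to $G^+$ with $u=x$. Otherwise, (7) gives $G^+\le\ell_n(f_1(x))\le Ce_n(x)(1+Z^2)$. Therefore
$$
\mathbb E[G^+\mid\mathcal D_n]\le Ce_n(x)\Big(H^{-2}+\mathbb E\big[(1+Z^2)\mathbf 1_{\{|Z|>\sqrt H\}}\big]\Big)\le CG_n/H^2. \tag{13}
$$

*Step 3: evaluating at $x\notin V$.* Suppose $|Z|\le1$. For $u\notin U$, (8) and (11) give $L^+(u)\ge1/C\ge G_n/C$.

For $u\in U$, we have $|u-x|>\delta$. Fix a smooth $\chi$ supported in $(-\delta,\delta)$ with $\chi(0)=1$. Multiplication by $\chi(\cdot-u)$ is bounded on $W^{3,2}(\mathbb R)$, uniformly in $u$. It preserves a function's zeros and its value at $u$, and it creates a zero at $x$. The supremum formula for the standard deviation thus gives $\sigma_n(u)\le C\sigma^+(u)$. With (10),
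$$
e_n(u)\le2(\mu^+(u)-y_n^*)^2+3\sigma_n(u)^2\le Ce^+(u).
$$
By (8), $L^+(u)\ge L_n(u)/C\ge G_n/C$.

Hence $G^+\ge G_n/C$ whenever $|Z|\le1$. Since $G^+\ge0$ always, $\mathbb E[G^+\mid\mathcal D_n]\ge2\tau G_n$ for a constant $\tau\in(0,1/2)$ that does not depend on $H$. Take $H$ so large that the bound in (13) is at most $\tau G_n$, and apply (9). ∎

*Proof of Theorem 2.* Remove from $\mathcal E$ the null set of Lemma 6. Since $1-2\tau<(1-\tau)^2$ and $G_n>0$, Lemma 7 gives $\alpha_{n,1}(x)<(1-\tau)\alpha_{n,1}(x_n^*)$ for every $x\notin V$. On $\mathcal E$, the policy therefore evaluates node 1 only in $V$ and at the initial design. It evaluates node 2 only in $[-\Lambda,\Lambda]$, and all its recommendations lie in $U$.

Put $T=H'\kappa_2(0)+R_2$, so that $|f_2|\le T$ on $I$. Choose a smooth $\phi_1$ with maximum greater than $2\Lambda+1$, supported in an interval of $[0,1]\setminus V$ that avoids the initial design. Choose a smooth $\phi_2$ supported in $(\Lambda,\Lambda+2)$ with $\phi_2(\Lambda+1)=2T+\Delta$.

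For $(f_1,f_2)\in\mathcal E$, the policy's run on $(f_1+\phi_1,f_2+\phi_2)$ is identical to its run on $(f_1,f_2)$. Every recommendation has value at most $T$ in the shifted network. However, $f_1+\phi_1$ takes the value $\Lambda+1$ by the intermediate value theorem. The optimum of the shifted network is therefore at least $T+\Delta$.

Thus the regret is at least $\Delta$ for all $n$ on the set $\mathcal E+(\phi_1,\phi_2)$. The functions $\phi_1,\phi_2$ are deterministic and lie in the respective RKHSs. By the Cameron–Martin theorem, this set has positive probability. ∎
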